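\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}
\title{Blind Deconvolution Demixing at the Optimal Modulation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver takes $L$ samples of a sum of $N$ signals. Each signal lies in a known deterministic $K$-dimensional subspace, is multiplied by $Q$ random signs, and passes through an unknown $M$-tap channel. The guarantee of Hameed and Ahmed for this problem gives relative accuracy $\delta$ when $Q\gtrsim \delta^{-2}\kappa^4N^2(\mu^2\nu_{\max}^2K+\nu^2M)\log^4(LN)$, where $\mu,\nu,\nu_{\max}$ are coherences and $\kappa$ is the ratio of the largest to the smallest received amplitude. We prove that $Q\gtrsim (N+\log^5L)(\mu^2\nu_{\max}^2K+\nu^2M)$ suffices for exact recovery, whatever the value of $\kappa$. The decoder is a polynomial-time projected gradient method. It starts from zero, converges at rate $1/2$, and is stable at every noise level. For $N\ge\log^5L$ the condition contains no logarithmic factor, and we show that no stable decoder can improve it by more than a constant.
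\end{abstract}

\section{Introduction}
Suppose that $N$ transmitters share one receiver. Transmitter $n$ chooses a signal $s_n$ from a known $K$-dimensional subspace of $\C^Q$, multiplies it by a known sequence $r_n$ of random signs, and sends it through an unknown channel $h_n$ with $M$ taps. From $L\ge Q$ noisy samples of
\[
y=\sum_{n=1}^N h_n\circledast(r_n\odot s_n),
\]
the receiver has to find every signal and every channel. This is blind deconvolution demixing (BDD) with modulated inputs.

The model describes a code-division uplink without pilots. In that setting $Q$ measures the bandwidth, and the received amplitudes can differ by orders of magnitude. We therefore ask how small $Q$ can be, and whether the answer depends on the ratio $\kappa$ of the largest amplitude to the smallest.

Most earlier guarantees assume Gaussian subspaces. The convex approach of Ahmed, Recht and Romberg \cite{ARR} was extended to BDD by Ling and Strohmer \cite{LS1}, with a sample size quadratic in $N$. Jung, Krahmer and St\"oger \cite{JKS} made it linear in $N$, up to logarithmic factors. The gradient methods of \cite{LS2,DS} have guarantees that are quadratic in $N$ and polynomial in $\kappa$. For one user, Pinilla and Egiazarian \cite{PE} recently reduced the loss to a single logarithm. Modulation supplies only $Q$ random bits per user, in place of $QK$ Gaussian variables, and the Fourier samples are then dependent. It was studied in \cite{BR,LX} for one signal seen through several masks, and by Ahmed \cite{A} for separately observed signals with a common channel. The closest work is that of Hameed and Ahmed \cite{HA}, who treat the mixture above. Their two theorems together give relative accuracy $\delta$ under a condition no weaker than
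\begin{equation}\label{eq:old}
Q\gtrsim \delta^{-2}\kappa^4N^2(\mu^2\nu_{\max}^2K+\nu^2M)\log^4(LN).
\end{equation}
They leave open both exact recovery and linear scaling in $N$.

We settle both questions and remove $\kappa$. We also remove all logarithms from the term that grows with $N$, and prove a matching lower bound. Thus, for many users with bounded coherences, a constant number of samples per unknown is enough. Our decoder differs from that of \cite{HA}: a step may require a semidefinite program of order $K+M$ for each user.

The iteration follows singular value projection \cite{JMD}, which was used for demixing in \cite{SW}. Projections enforcing spectral flatness appear in \cite{LLJB}, and our relaxation of them resembles the local max norms of \cite{FSS}. The main new ingredient is a restricted isometry property (RIP) without logarithmic loss. Its proof combines the recentering scheme that Lata\l a \cite{Lat} devised for Gaussian chaoses with the matrix inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH}.

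\section{Problem Setup}
Let $C_n\in\C^{Q\times K}$ be deterministic matrices with orthonormal columns and rows $c_{q,n}$. Let $r_1,\dots,r_N\in\{\pm1\}^Q$ have independent uniform entries. Time indices start at $0$ and are taken modulo $L\ge\max(Q,M)$. The symbol $\circledast$ denotes $L$-point circular convolution after zero padding, and $\odot$ is the entrywise product. Define linear maps $\cA_n:\C^{M\times K}\to\C^L$ by
\[
\cA_n(hx^T)=h\circledast(r_n\odot C_nx),
\]
and put $\cA(Z)=\sum_n\cA_n(Z_n)$ for a tuple $Z=(Z_n)_{n\le N}$. The observation is
\begin{equation}\label{eq:model}
y=\cA(Z_0)+e,\qquad Z_0=(h_{n0}x_{n0}^T)_{n\le N}.
\end{equation}
The nonzero vectors $h_{n0}\in\C^M$ and $x_{n0}\in\C^K$ are fixed before the signs are drawn. Up to a unitary Fourier transform, this is the model of \cite{HA}. Each pair is determined only up to scaling, so the target is $Z_0$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|Z\|_F^2=\sum_n\|Z_n\|_F^2$. Inner products are conjugate linear in the first argument. Set $d_{n0}=\|h_{n0}\|\|x_{n0}\|$, $d_0=\|Z_0\|_F$ and $W_{n0}=h_{n0}x_{n0}^T/d_{n0}$. The letter $c$ and the symbol $\lesssim$ refer to absolute constants.

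\subsection{Coherence Parameters}
Let $\hat v[\ell]=\sum_mv[m]\mathrm e^{-2\pi\iota\ell m/L}$, so that $\sum_\ell|\hat v[\ell]|^2=L\|v\|^2$. As in \cite{HA}, the decoder is given numbers $\mu,\nu\ge1$ such that
\begin{equation}\label{eq:coh}
\|\hat h_{n0}\|_\infty\le\mu\|h_{n0}\|,\qquad \sqrt Q\,\|C_nx_{n0}\|_\infty\le\nu\|x_{n0}\|\qquad(n\le N).
\end{equation}
We call a ground truth \emph{admissible} if it satisfies \eqref{eq:coh}. The subspaces enter only through
\[
k=Q\max_{q,n}\|c_{q,n}\|^2 .
\]
We have $K\le k\le\nu_{\max}^2K$, where $\nu_{\max}^2=Q\max_{n,q,i}|C_n[q,i]|^2$ is the parameter in \eqref{eq:old}. For bandlimited signals, $C_n$ consists of Fourier columns and $k=K$.

\section{Projected Gradient Descent Algorithm}
Let $\cK_n=\cK_n(\mu,\nu)$ be the set of finite sums $W=\sum_iv_iu_i^T$ with
\begin{equation}\label{eq:K}
\sum_i\|v_i\|^2\le1,\quad\sum_i\|u_i\|^2\le1,\quad
\max_\ell\sum_i|\hat v_i[\ell]|^2\le\mu^2,\quad
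\max_q\sum_i|(C_nu_i)[q]|^2\le\frac{\nu^2}Q .
\end{equation}
Both $W$ and the sums in \eqref{eq:K} are linear functions of the positive semidefinite matrix
\begin{equation}\label{eq:Xi}
\Xi=\sum_i\begin{pmatrix}v_i\\ \bar u_i\end{pmatrix}\begin{pmatrix}v_i\\ \bar u_i\end{pmatrix}^{*}.
\end{equation}
Hence $\cK_n$ is compact, convex and symmetric. It contains $W_{n0}$ and lies in the unit ball of the nuclear norm. Maximizing a linear function over $\cK_n$ is a semidefinite program of order $K+M$ with $L+Q+2$ constraints.

\begin{algorithm}[h]
\caption{Gradient descent with a relaxed projection}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $y$, $\cA$, $\mu$, $\nu$. Set $Z^0=0$.
\For{$t=0,1,2,\dots$}
\For{$n=1,\dots,N$}
\State $Y_n\gets Z_n^t+\cA_n^*(y-\cA(Z^t))$
\State $W_n\gets$ a maximizer of $\re\ip{Y_n}{W}$ over $W\in\cK_n$
\State $\lambda_n\gets\re\ip{Y_n}{W_n}$, \quad $Z_n^{t+1}\gets\lambda_nW_n$
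\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} uses neither the amplitudes nor the noise level. Signals and channels are read off from a best rank-one approximation of $Z_n^t$, which at most doubles the error. The programs are bounded and strictly feasible, and Appendix \ref{app:thm1} shows that approximate solutions suffice. Each step therefore takes time polynomial in $L$ and in the number of digits required. If the leading singular vectors of $Y_n$ satisfy \eqref{eq:K}, they give the maximizer and no program has to be solved.

\subsection{Neighborhood Sets}
One set of normalized errors takes the place of a basin of attraction. Let $\cE$ consist of all tuples $E$ of the form
\begin{equation}\label{eq:E}
E_n=\lambda_nW_n-d_nW_{n0},\qquad \lambda_n,d_n\ge0,\quad W_n\in\cK_n,\quad \sum_nD_n^2\le1,
\end{equation}
where
\[
D_n^2=\lambda_n^2+d_n^2-2\lambda_nd_n\re\ip{W_{n0}}{W_n}.
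\]
Since $\|W_n\|_F\le1$, we have $\|E_n\|_F\le D_n$. The set $\cE$ does not depend on the true amplitudes, and $W_n$ need not be close to $W_{n0}$. For these reasons neither $\kappa$ nor an initialization will appear.

\section{Main Results}
\begin{thm}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Fix the matrices $C_n$ and an admissible ground truth. Let $p\ge N+\min\{N,\log L\}\log^4L$, and suppose that
\begin{equation}\label{eq:main}
L\ge Q\ge c_0\,p\,(\mu^2k+\nu^2M).
\end{equation}
With probability at least $1-\mathrm e^{-p}$, for every $e\in\C^L$ and every $t\ge0$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:err}
\|Z^t-Z_0\|_F\le2^{-t}d_0+\min\Big\{5\|e\|,\ 10\sqrt N\max_n\|\cA_n^*(e)\|\Big\}.
\end{equation}
Suppose in addition that $e$ is independent of the signs and has independent centered circular complex Gaussian entries of variance $\sigma^2d_0^2/L$. Then, with probability at least $1-\mathrm e^{-p}-L^{-10}$, for every $t\ge 0$,
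\begin{equation}\label{eq:gauss}
\|Z^t-Z_0\|_F\le2^{-t}d_0+c\,\sigma d_0\sqrt{\frac{N(K+M)+\log L}{L}}.
\end{equation}
\end{thm}

Without noise, the iterates converge to $Z_0$. One may always take $p\le2N\log^4L$, so \eqref{eq:main} improves on \eqref{eq:old} for every $N$ by a factor of order at least $\delta^{-2}\kappa^4N$. When $N\ge\log^5L$ one may take $p=2N$, and the condition becomes
\begin{equation}\label{eq:clean}
Q\gtrsim N(\mu^2k+\nu^2M).
\end{equation}
Unlike \cite{HA}, the theorem imposes no relation between $L$ and $\sigma$.

The next theorem shows that \eqref{eq:clean} is sharp, including its coherence factors. It concerns direct-sequence spreading, in which each of the $K$ symbols is held for $Q/K$ chips.

\begin{thm}\label{thm:lower}
Let $N\ge2$, $2\le\mu^2\le M$ and $2\le\nu^2\le K$. Let $K$ divide $Q$, and let $C_n=\sqrt{K/Q}\,I_K\otimes\mathbf 1_{Q/K}$, so that $k=K$. Suppose that a decoder $\widehat Z=\widehat Z(y,r_1,\dots,r_N)$ and a number $\Gamma>0$ have the following property. For each admissible ground truth, with probability at least $1/2$, the bound $\|\widehat Z-Z_0\|_F\le\Gamma\|e\|$ holds for all $e$. Then
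\[
Q\ge\max\Big\{\frac{N\nu^2M}4,\ \frac{N\mu^2K}{48\,\Gamma^2}\Big\}.
\]
\end{thm}

Under \eqref{eq:main}, taking a limit point of Algorithm \ref{alg} gives such a decoder with $\Gamma=5$. In the setting of Theorem \ref{thm:lower} with $N\ge\log^5L$, the modulation rate needed for stable recovery is therefore of the exact order $N(\mu^2K+\nu^2M)$.

It is essential that the channels be fixed before the signs. In the same setting, suppose that $Q\le KM$. Let $h_{10}$ be the first $Q/K$ chips of $r_2$, and let $h_{20}$ be the first $Q/K$ chips of $r_1$. With high probability these channels have $\mu^2\lesssim\log L$. Yet $y$ does not change if a number is added to the first symbol of user $1$ and subtracted from that of user $2$.

Theorems \ref{thm:main} and \ref{thm:lower} are proved in Appendices \ref{app:thm1} and \ref{app:thm2}.

\section{Conclusion and Future Work}
For many users, random signs on deterministic subspaces allow exact and stable BDD at a modulation rate that is optimal up to a constant, for arbitrary received powers. We have not optimized the constant and report no simulations. Two questions remain. The first is the best additive logarithmic term when $N<\log^5L$. The second is whether the cheaper Wirtinger iteration of \cite{HA} succeeds under \eqref{eq:clean}.

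\appendices
\section{Preliminaries}
Theorem \ref{thm:main} follows from two conditions: an RIP on $\cE$ (Lemma \ref{lem:rip}) and a noise bound (Lemma \ref{lem:noise}). Until Appendix \ref{app:thm2} we assume \eqref{eq:main} with $c_0$ large.

\subsection{Notation}
Put
\[
\Lambda=\log L\ge1,\qquad b=\sqrt{kM/Q},\qquad \tau_0=\min\big\{1,\max\{\mu/\sqrt M,\nu/\sqrt k\}\big\}.
\]
By \eqref{eq:main},
\begin{equation}\label{eq:omega}
\omega:=b\tau_0\sqrt p\le c_0^{-1/2}.
\end{equation}
Let $\cK_n^\tau=\cK_n(\tau\sqrt M,\tau\sqrt k)$. The bounds $\|\hat v\|_\infty\le\sqrt M\|v\|$ and $\|C_nu\|_\infty\le\sqrt{k/Q}\|u\|$ always hold. Thus $\cK_n^\tau$ is the nuclear norm ball for $\tau\ge1$, and $\cK_n\subset\cK_n^{\tau_0}$. From now on, $h_n$ and $x_n$ denote $h_{n0}$ and $x_{n0}$ scaled to unit norm. They satisfy $\|\hat h_n\|_\infty\le\tau_0\sqrt M$ and $\|C_nx_n\|_\infty\le\tau_0\sqrt{k/Q}$.

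Let $H_v$ be the $L\times L$ circulant matrix of $v$. For user $n$, let $X_u$ be the $L\times Q$ matrix with $C_nu$ on its diagonal. Define $V_n(vu^T)=H_vX_u$, extend linearly, and set $V(Z)=[V_1(Z_1),\dots,V_N(Z_N)]$. If $r$ is the concatenation of the $r_n$, then
\begin{equation}\label{eq:iso}
\cA(Z)=V(Z)r,\qquad \ip{V(Z)}{V(Z')}=\ip Z{Z'}.
\end{equation}
The second identity holds because column $q$ of $H_vX_u$ is $(C_nu)[q]$ times the shift of $v$ by $q$. For $W=\sum_iv_iu_i^T\in\cK_n^\tau$,
\begin{equation}\label{eq:opK}
\|V_n(W)\|\le\Big\|\sum_iH_{v_i}H_{v_i}^*\Big\|^{1/2}\Big\|\sum_iX_{u_i}^*X_{u_i}\Big\|^{1/2}\le b\tau^2.
\end{equation}

Throughout, $g$ and $g'$ are independent real standard Gaussian vectors. For bounded sets $\cS,\cS'$ of matrices with the same number of rows, define
\[
\Phi(\cS)=\E\sup_{V\in\cS}\|Vg\|,\qquad
F(\cS,\cS')=\sup_{V\in\cS,\,V'\in\cS'}|\ip{Vg}{V'g'}|,\qquad \Psi(\cS,\cS')=\E F(\cS,\cS').
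\]
In each argument, $\Phi$ and $\Psi$ are subadditive under sums of sets and unchanged by taking convex hulls.

\subsection{Probabilistic tools}
We use four known results.

\emph{(T1) Concentration \cite{Led}.} If $f$ is $a$-Lipschitz and $\alpha\ge1$, then $\|f(g)-\E f(g)\|_{L^\alpha}\lesssim a\sqrt\alpha$. For convex $f$, the same holds with $r$ in place of $g$. We combine this with two elementary facts. For a seminorm $f$, $\E f(r)\le\sqrt{\pi/2}\,\E f(g)$. For at most $\mathrm e^\alpha$ random variables $F_i$,
\begin{equation}\label{eq:max}
\E\max_iF_i\le\max_i\E F_i+\mathrm e\max_i\|F_i-\E F_i\|_{L^\alpha}.
\end{equation}

\emph{(T2) Gaussian matrices \cite[(1.2), Corollary 2.2, Lemma 2.5, Remark 2.6]{BBvH}.} Let $G=\sum_ag_aB_a$, where the $B_a$ are fixed complex matrices with both dimensions at most $d$, and $d\ge2$. Put $\sigma(G)^2=\max\{\|\E GG^*\|,\|\E G^*G\|\}$, and let $\beta(G)$ be the supremum of $\|\sum_az_aB_a\|_F$ over complex unit vectors $z$. Then
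\[
\E\|G\|\lesssim\min\big\{\sigma(G)\sqrt{\log d},\ \sigma(G)+\beta(G)\log^{3/2}d\big\}.
\]

\emph{(T3) Positive sums \cite[Theorem 5.1]{Tr}.} Independent positive semidefinite $L\times L$ matrices $Y_n$ satisfy
\[
\E\Big\|\sum_nY_n\Big\|\lesssim\Big\|\sum_n\E Y_n\Big\|+\Lambda\,\E\max_n\|Y_n\|.
\]

\emph{(T4) Chaining \cite[Theorem 3.5(a) and (2.1)]{KMR}.} If $\mathcal N(\cS,\varepsilon)$ is the covering number in operator norm, then
\[
\Phi(\cS)\lesssim\sup_{V\in\cS}\|V\|_F+\int_0^\infty\sqrt{\log\mathcal N(\cS,\varepsilon)}\,d\varepsilon.
\]

The next two lemmas are standard; see \cite{AG,KMR} and \cite{Lat}, respectively. We prove them in the form needed.

\begin{lem}\label{lem:dec}
Let all matrices in $\cS$ and $\cS'$ have operator norm at most $\Delta$. Write $F=F(\cS,\cS')$, and let $\alpha\ge1$. Then:

(a) $\|F-\E F\|_{L^\alpha}\lesssim\sqrt\alpha\,\Delta(\Phi(\cS)+\Phi(\cS'))+\alpha\Delta^2$.

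(b) $\Phi(\cS)^2\le\sup_{V\in\cS}\|V\|_F^2+2\Psi(\cS,\cS)$.

(c) If all the matrices have the same size, then $\big\|\sup_{V,V'}|\ip{Vr}{V'r}-\ip V{V'}|\big\|_{L^\alpha}\le\pi\|F\|_{L^\alpha}$.
\end{lem}
\begin{proof}
Given $g'$, the function $F$ is Lipschitz in $g$ with constant $\Delta\sup_{V'}\|V'g'\|$. By (T1), this constant has $L^\alpha$ norm $\lesssim\Delta(\Phi(\cS')+\sqrt\alpha\Delta)$. Also, $\E_gF$ is $\Delta\Phi(\cS)$-Lipschitz in $g'$. Applying (T1) to $F-\E_gF$ and to $\E_gF-\E F$ gives (a).

Let $B=V^*V'$. The vectors $g_\pm=(g\pm g')/\sqrt2$ are independent standard Gaussians, and
\[
g^TBg-\operatorname{tr}B=\E_{g'}\big(g^TBg-g'^TBg'\big)=\E_{g'}\big(g_+^TBg_-+g_-^TBg_+\big).
\]
By Jensen's inequality, $\|\sup_B|g^TBg-\operatorname{tr}B|\|_{L^\alpha}\le2\|F\|_{L^\alpha}$. This gives (b). For (c), take $r=\operatorname{sign}(g)$ and use $\E[g^TBg-\operatorname{tr}B\mid r]=\frac2\pi(r^TBr-\operatorname{tr}B)$.
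\end{proof}

\begin{lem}\label{lem:cover}
Let $\Theta\subset\{\theta\in\C^d:\|\theta\|\le\rho\}$, and let $\gamma$ be a standard complex Gaussian vector. Let $f$ be a continuous map into a normed space with $\E\|f(\theta+s\gamma)-f(\theta)\|\le\varepsilon$ for all $\theta\in\Theta$. Then $\Theta$ has a partition into at most $2\exp(\rho^2/s^2)$ parts whose images under $f$ have diameter at most $16\varepsilon$.
\end{lem}
\begin{proof}
Let $O_\theta$ be the set of $z$ with $\|f(\theta\pm z)-f(\theta)\|\le4\varepsilon$ for both signs. It is symmetric, and it contains $s\gamma$ with probability at least $1/2$. Shifting the Gaussian density and using $\cosh\ge1$ gives $\mathbb P(s\gamma\in\theta+O_\theta)\ge\frac12\exp(-\rho^2/s^2)$. The sets $\theta+O_\theta$ are disjoint for points whose images are more than $8\varepsilon$ apart. Take a maximal family of such points, and assign each element of $\Theta$ to the one with the nearest image.
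\end{proof}

\subsection{Decomposition of the error}
\begin{lem}\label{lem:TS}
Let $E\in\cE$ be as in \eqref{eq:E}. Then $E_n=T_n+S_n$ with $\ip{T_n}{S_n}=0$, where:

(a) $T_n=h_nz_n^T+z_n'x_n^T$ with $\|z_n\|^2+\|z_n'\|^2\le D_n^2$.

(b) There is $\delta_n\in[0,1]$ such that $\lambda_n\delta_n\le D_n$, $\|S_n\|_*\le\lambda_n\delta_n^2$, and $S_n\in4\lambda_n\delta^2\cK_n^{\tau_0/\delta}$ for every positive $\delta\ge\delta_n$.
\end{lem}
\begin{proof}
Let $S_n=(I-h_nh_n^*)E_n(I-x_nx_n^*)^T$. This is an orthogonal projection of $E_n$. The complementary part has the form in (a) with $z_n'\perp h_n$, and its norm is at most $\|E_n\|_F\le D_n$.

Put $a=|\ip{W_{n0}}{W_n}|$ and $\delta_n^2=1-a^2$. Then $D_n^2\ge(d_n-\lambda_na)^2+\lambda_n^2\delta_n^2$. Write $W_n=\sum_iv_iu_i^T$ as in \eqref{eq:K}. Then $S_n=\lambda_n\sum_iv_i'u_i'^T$, where $v_i'=v_i-\ip{h_n}{v_i}h_n$ and $u_i'=u_i-\ip{x_n}{u_i}x_n$. Cauchy--Schwarz gives $a^2\le\sum_i|\ip{h_n}{v_i}|^2\le1$. Consequently
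\[
\sum_i\|v_i'\|^2\le\delta_n^2,\qquad \Big(\sum_i|\hat v_i'[\ell]|^2\Big)^{1/2}\le2\tau_0\sqrt M .
\]
The same argument applies to the $u_i'$. This bounds $\|S_n\|_*$, and dividing all the factors by $2\delta$ proves the last claim.
\end{proof}

\section{Key Conditions}
\subsection{A chaos bound for equal powers}
Fix an integer $R$ with $\Lambda^4\le R\le L$. An \emph{array} is a list of $R$ matrices taken from $C_1,\dots,C_N$, with repetition allowed. We relabel them $C_1,\dots,C_R$. The two arguments of $\Psi$ may refer to different arrays of the same length $R$.

For a matrix $\xi$ with $R$ rows and at most $L$ columns, let
\[
[\xi]^2=\max\Big\{\max_j\frac1R\sum_n|\xi_{nj}|^2,\ \frac1\Lambda\max_{n,j}|\xi_{nj}|^2\Big\}.
\]
If the rows are independent and $\E\exp(c|\xi_{nj}|^2)\le2$ for all $n,j$, then
\begin{equation}\label{eq:subg}
\E[\xi]^2\lesssim1,\qquad\E\max_{n,j}|\xi_{nj}|^4\lesssim\Lambda^2.
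\end{equation}
Indeed, Jensen's inequality gives $c\,\E\max_j\sum_n|\xi_{nj}|^2\le\log(2^RL)$, and a union bound controls the largest entry.

For $v=(v_n)_{n\le R}$ with $v_n\in\C^M$, $u=(u_n)_{n\le R}$ with $u_n\in\C^K$, and $\theta=(v,u)$, define the norms
\[
|v|=M^{-1/2}\big[(\hat v_n[\ell])_{n,\ell}\big],\qquad
|u|=(Q/k)^{1/2}\big[((C_nu_n)[q])_{n,q}\big],\qquad |\theta|=\max\{|v|,|u|\}.
\]
Note that $|\theta|\le\|\theta\|$. Define the bilinear map
\[
U(\theta)=U(v,u)=R^{-1/2}[H_{v_1}X_{u_1},\dots,H_{v_R}X_{u_R}].
\]
We have
\begin{equation}\label{eq:UU}
U(\theta)U(\theta)^*=\frac1R\sum_nY_n,\qquad Y_n=H_{v_n}X_{u_n}X_{u_n}^*H_{v_n}^*.
\end{equation}
Since $\|X_{u_n}\|^2\le\Lambda|u|^2k/Q$ and $\|R^{-1}\sum_nH_{v_n}H_{v_n}^*\|\le M|v|^2$,
\begin{equation}\label{eq:crude}
\|U(v,u)\|\le b\sqrt\Lambda\,|v|\,|u|.
\end{equation}

For $0<\tau\le1$, let $\omega_\tau=b\tau\sqrt R$ and
\[
\cB_\tau=\{\theta:\ |\theta|\le\tau,\ \|v_n\|\le1,\ \|u_n\|\le1\text{ for all }n\}.
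\]
On $\cB_\tau$ we have $\|U(\theta)\|_F\le1$. A nonempty set $\Theta\subset\cB_\tau$ is \emph{$\tau$-regular} if all $\theta,\theta'\in\Theta$ satisfy
\[
\max_n\|v_n-v_n'\|\le1,\qquad\max_n\|u_n-u_n'\|\le1,\qquad\|U(\theta)-U(\theta')\|\le b\tau^2 .
\]
The goal of this subsection is Lemma \ref{lem:quad}, which bounds $\Psi$ on regular sets. We first split a regular set in two stages, following \cite{Lat}.

\begin{lem}\label{lem:split}
A $\tau$-regular set $\Theta$ is a union of at most $\exp(cR/\tau^2)$ sets $\theta_i+\Theta_i$, where $\theta_i\in\Theta$ and $\Theta_i$ is $(\tau/2)$-regular.
\end{lem}
\begin{proof}
Let $\gamma=(\gamma',\gamma'')$ be a standard complex Gaussian vector of the same shape as $\theta$. By \eqref{eq:subg}, $\E|\gamma|^2\lesssim1$. We apply (T3) to \eqref{eq:UU}.

For $U(v,\gamma'')$ we have $\E Y_n\preceq(k/Q)H_{v_n}H_{v_n}^*$ and $\E\max_n\|Y_n\|\lesssim b^2\Lambda^2|v|^2$. Since $R\ge\Lambda^3$, this gives $\E\|U(v,\gamma'')\|\lesssim b|v|$.

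For $U(\gamma',u)$, the matrix $R^{-1}\sum_n\E Y_n$ is a sum of $M$ shifts of the diagonal matrix $R^{-1}\sum_nX_{u_n}X_{u_n}^*$. Its norm is at most $b^2|u|^2$, and $\E\max_n\|Y_n\|\lesssim b^2\Lambda^2|u|^2$. So $\E\|U(\gamma',u)\|\lesssim b|u|$. Conditioning on $\gamma'$ also gives $\E\|U(\gamma)\|\lesssim b$. By bilinearity,
\begin{equation}\label{eq:smooth}
\E\|U(\theta+s\gamma)-U(\theta)\|\lesssim b(s|\theta|+s^2).
\end{equation}

Let $s$ be a small constant times $\tau$. Apply Lemma \ref{lem:cover} with $\rho^2=2R$ and with $f$ the identity into the norm $|\cdot|$. This cuts $\Theta$ into parts of $|\cdot|$-diameter at most $\tau/2$. Subtract from each part one of its own points. The translated part lies in $\cB_{\tau/2}$. By \eqref{eq:smooth}, Lemma \ref{lem:cover} with $f=U$ cuts it into sets whose images have diameter at most $b\tau^2/4$. These sets are $(\tau/2)$-regular, and their total number is at most $4\exp(4R/s^2)$.
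\end{proof}

A \emph{linear family of level $\tau$} is a set $\cL=\{A(z):\|z\|\le1\}$, where
\[
A(z)=U(v,\sqrt R\,z)\ \text{ (first type)}\qquad\text{or}\qquad A(z)=U(\sqrt R\,z,u)\ \text{ (second type)},
\]
and $(v,u)\in\cB_\tau$ is fixed. Note that $\|A(z)\|_F\le\|z\|$. Write $A(z)=\sum_iz_iA_i$, and let $G=[A_1g,A_2g,\dots]$, so that $A(z)g=Gz$.

\begin{lem}\label{lem:lin}
Let $\cL$ be a linear family of level $\tau$.

(a) For every fixed matrix $B$ with $L$ rows and every $\cS\subset\cL$,
\[
\Phi(B^*\cS)\lesssim\sup_{A\in\cS}\|B^*A\|_F+\|B\|\omega_\tau .
\]
In particular, $\E\|G\|=\Phi(\cL)\lesssim1+\omega_\tau$.

(b) Let $\cD$ be either $U(\cB_{\tau'})$ with $\tau'\le\tau$, or a linear family of level $\tau'=\tau$, in any array of length $R$. Then
\[
\E\sup_{U'\in\cD}\|G^*U'\|_F\lesssim\omega_{\tau'}(1+\omega_\tau).
\]
\end{lem}
\begin{proof}
For the first type, $\sum_iA_iA_i^*\preceq(k/Q)\sum_nH_{v_n}H_{v_n}^*$. For the second type, $\sum_iA_iA_i^*$ is diagonal with entries $\sum_{m=0}^{M-1}\rho_{t-m}$, where $\rho_q=\sum_n|(C_nu_n)[q]|^2\le R\tau^2k/Q$.

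For $w=(w_n)_{n\le R}$, the sum $\sum_i\|A_iw\|^2$ is at most $(k/Q)\sum_n\|\hat v_n\|_\infty^2\|w_n\|^2$ for the first type. For the second type it equals $M\sum_n\|X_{u_n}w_n\|^2$. In both cases, therefore,
\begin{equation}\label{eq:AA}
\Big\|\sum_iA_iA_i^*\Big\|\le\omega_\tau^2,\qquad
\Big\|\sum_iA_i^*A_i\Big\|\le b^2\tau^2\Lambda\le\omega_\tau^2\Lambda^{-3}.
\end{equation}

(a) Replacing $B$ by $(BB^*)^{1/2}$, assume that $B$ is square. Take any $\phi>\sup_{A\in\cS}\|B^*A\|_F$. Define $\Sigma\succeq0$ by $z^*\Sigma z=\|B^*A(z)\|_F^2$, and let $\Pi=(I+\Sigma/\phi^2)^{-1/2}$. If $\|z\|\le1$ and $A(z)\in\cS$, then $\|\Pi^{-1}z\|^2\le2$. Hence $\Phi(B^*\cS)\le\sqrt2\,\E\|G_1\|$, where $G_1=B^*G\Pi$. By \eqref{eq:AA},
\[
\|\E G_1^*G_1\|=\|\Pi\Sigma\Pi\|\le\phi^2,\qquad
\|\E G_1G_1^*\|\le\|B\|^2\omega_\tau^2,\qquad
\beta(G_1)\le\|B\|\omega_\tau\Lambda^{-3/2}.
\]
The dimensions of $G_1$ are at most $L^2$, so (T2) proves (a).

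(b) We first show that every $U'\in\cD$ satisfies
\begin{equation}\label{eq:lev}
\sum_i\|A_i^*U'\|_F^2\le2\omega_{\tau'}^2 .
\end{equation}
If $\cD$ is a linear family, this follows from \eqref{eq:AA} and $\|U'\|_F\le1$. Otherwise $U'=U(v',u')$ with $(v',u')\in\cB_{\tau'}$, in an array $(C_j')$. For $\cL$ of the first type, the left side of \eqref{eq:lev} is at most
\[
\frac kQ\sum_n\frac1R\sum_j\|u_j'\|^2\,\frac1L\sum_\ell|\hat v_n[\ell]|^2|\hat v_j'[\ell]|^2\le\frac kQ\,R\,M\tau'^2=\omega_{\tau'}^2 .
\]
For the second type, it equals
\[
\frac1R\sum_{j,q}|(C_j'u_j')[q]|^2\sum_{m,m'=0}^{M-1}|v_j'[m']|^2\rho_{q+m'-m}
\le\frac{\tau'^2k}Q\sum_q\sum_{|a|<M}\rho_{q+a}\le2\omega_{\tau'}^2,
\]
since $\sum_q\rho_q\le R$.

Next, every subset of the Euclidean ball of radius $\sqrt{2R}$ has entropy integral $\lesssim\sqrt R\,\Lambda$ in the norm $|\cdot|$. Indeed, the integrand vanishes for $\varepsilon>3\sqrt R$. It is $\lesssim\sqrt R/\varepsilon$ for $1/L\le\varepsilon\le3\sqrt R$, by Lemma \ref{lem:cover} and \eqref{eq:subg}. It is $\lesssim\sqrt{RL\log(L/\varepsilon)}$ for $\varepsilon<1/L$, by a volume argument. By \eqref{eq:crude}, $\cD$ is the image of such a set under a map that is $2b\tau'\sqrt\Lambda$-Lipschitz from $|\cdot|$ to the operator norm. So the entropy integral of $\cD$ is $\lesssim\omega_{\tau'}\Lambda^{3/2}$.

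Let $\mathcal M(U')$ be the matrix formed by stacking the blocks $U'^*A_i$ vertically. Then $\|G^*U'\|_F=\|\mathcal M(U')g\|$. The square of $\|\mathcal M(U')\|_F$ is the sum in \eqref{eq:lev}. By \eqref{eq:AA}, the map $\mathcal M$ is $\omega_\tau\Lambda^{-3/2}$-Lipschitz in operator norm. Applying (T4) to $\mathcal M(\cD)$ proves (b).
\end{proof}

\begin{lem}\label{lem:cross}
If $\cL,\cL'$ are linear families of level $\tau$ and $\Theta$ is $\tau$-regular, then
\[
\Psi(\cL,\cL')+\Psi(\cL,U(\Theta))\lesssim\omega_\tau(1+\omega_\tau).
\]
\end{lem}
\begin{proof}
For any $\cS$ we have $\Psi(\cL,\cS)=\E_G\,\Phi(G^*\cS)$, where $\Phi$ is computed with $G$ fixed. For $\cS=\cL'$, apply Lemma \ref{lem:lin}(a) to $\cL'$ with $B=G$, and then Lemma \ref{lem:lin} to $\cL$.

Now split $\Theta$ by Lemma \ref{lem:split}. Fix $\theta_*\in\Theta$ and set $\cS_i=U(\theta_i+\Theta_i)-U(\theta_*)$. The elements of $\cS_i$ have norm at most $b\tau^2$. With $\theta_i=(v^i,u^i)$ and $\theta=(v,u)\in\Theta_i$, they have the form
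\begin{equation}\label{eq:expand}
U(\theta)+U(v^i,u)+U(v,u^i)+U(\theta_i)-U(\theta_*).
\end{equation}
For fixed $i$, each of the last four terms stays in $U(\cB_\tau)$ and in a single linear family of level $\tau$.

Fix a matrix $B$, and let $\phi_B(\tau)=\sup_{\theta\in\cB_\tau}\|B^*U(\theta)\|_F$. By (T1) and \eqref{eq:max} with $\alpha=cR/\tau^2$,
\[
\Phi(B^*U(\Theta))\le\phi_B(\tau)+\max_i\Phi(B^*\cS_i)+c\|B\|\omega_\tau .
\]
By \eqref{eq:expand} and Lemma \ref{lem:lin}(a), it follows that
\[
\Phi(B^*U(\Theta))\le\max_i\Phi(B^*U(\Theta_i))+c\big(\phi_B(\tau)+\|B\|\omega_\tau\big).
\]
We iterate this inequality. The remainder tends to zero by \eqref{eq:crude}, so
\[
\Phi(B^*U(\Theta))\lesssim\|B\|\omega_\tau+\sum_{j\ge0}\phi_B(2^{-j}\tau).
\]
Put $B=G$ and take expectations. By Lemma \ref{lem:lin}, $\E\|G\|\lesssim1+\omega_\tau$ and $\E\phi_G(2^{-j}\tau)\lesssim2^{-j}\omega_\tau(1+\omega_\tau)$. Summing over $j$ finishes the proof.
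\end{proof}

The geometric decay in the last sum is what avoids the logarithm of an entropy integral. The same recursion now handles two regular sets.

\begin{lem}\label{lem:quad}
If $\Theta,\Theta'$ are $\tau$-regular, then $\Psi(U(\Theta),U(\Theta'))\lesssim\omega_\tau(1+\omega_\tau)$ and $\Phi(U(\Theta))\lesssim1+\omega_\tau$.
\end{lem}
\begin{proof}
Let $\psi(\tau)$ be the supremum of $\Psi(U(\Theta),U(\Theta'))$ over all arrays of length $R$ and all $\tau$-regular sets. It is nondecreasing in $\tau$. By \eqref{eq:crude} it is finite and tends to zero with $\tau$.

Form the pieces $\cS_i$ and $\cS_j'$ as in the preceding proof. The matrices $U(\theta_*)$ and $U(\theta_*')$ lie in linear families of level $\tau$. So Lemma \ref{lem:cross} gives
\[
\Psi(U(\Theta),U(\Theta'))\le\E\max_{i,j}F(\cS_i,\cS_j')+c\,\omega_\tau(1+\omega_\tau).
\]
By Lemma \ref{lem:dec}(b), $\Phi(\cS_i)$ and $\Phi(\cS_j')$ are at most $1+\sqrt{1+2\psi(\tau)}$. Use Lemma \ref{lem:dec}(a) and \eqref{eq:max} with $\Delta=b\tau^2$ and $\alpha=cR/\tau^2$. Since $\sqrt\alpha\Delta\lesssim\omega_\tau$,
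\[
\E\max_{i,j}F(\cS_i,\cS_j')\le\max_{i,j}\Psi(\cS_i,\cS_j')+c\,\omega_\tau\big(1+\omega_\tau+\sqrt{\psi(\tau)}\big).
\]
Expand both arguments of $\Psi(\cS_i,\cS_j')$ by \eqref{eq:expand}. One of the $25$ resulting terms is at most $\psi(\tau/2)$, and Lemma \ref{lem:cross} bounds the others. Therefore
\[
\psi(\tau)\le\psi(\tau/2)+c\,\omega_\tau\big(1+\omega_\tau+\sqrt{\psi(\tau)}\big).
\]
Summing over dyadic levels gives $\psi(\tau)\le2c\,\omega_\tau(1+\omega_\tau+\sqrt{\psi(\tau)})$. Hence $\psi(\tau)\lesssim\omega_\tau+\omega_\tau^2$. The bound on $\Phi$ follows from Lemma \ref{lem:dec}(b).
\end{proof}

\subsection{Unequal powers}
We return to the original $N$ users. For $a\in\mathbb R^N$ with $\|a\|\le1$, and $0<\tau\le1$, let
\[
\cF(a,\tau)=\{(a_nW_n)_{n\le N}:\ W_n\in\cK_n^\tau\}.
\]
By \eqref{eq:opK}, the matrices in $V(\cF(a,\tau))$ have norm at most $b\tau^2$.

\begin{lem}\label{lem:clone}
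Let $\Lambda^4\le R\le L$, and let $a$ have at most $R/2$ nonzero entries. There are an array of length $R$ and a $\tau$-regular set $\Theta$ such that, for every $\cS$,
\[
\Phi(V(\cF(a,\tau)))\lesssim\Phi(U(\Theta)),\qquad \Psi(V(\cF(a,\tau)),\cS)\lesssim\Psi(U(\Theta),\cS).
\]
\end{lem}
\begin{proof}
We first divide each user into copies of comparable power. Let $m_n=\lceil Ra_n^2/2\rceil$, so that $\sum_nm_n\le R$. Form an array containing $m_n$ copies of $C_n$, filled up arbitrarily to length $R$. For $a_n\ne0$, realize the Gaussian vector of user $n$ as $g_n=m_n^{-1/2}\sum_{i\le m_n}g_{n,i}$, with independent standard $g_{n,i}$. Then
\[
a_nV_n(W_n)g_n=\sqrt{2/R}\sum_{i\le m_n}V_n\big(a_n\sqrt{R/(2m_n)}\,W_n\big)g_{n,i}.
\]
The argument of $V_n$ on the right lies in $\cK_n^\tau$. Give the filler positions the zero matrix, and relabel the array. It now suffices to show that
\begin{equation}\label{eq:hull}
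R^{-1/2}[V_1(W_1),\dots,V_R(W_R)]\in c\operatorname{conv}U(\Theta)\qquad\text{whenever all }W_n\in\cK_n^\tau,
\end{equation}
for the $\tau$-regular set
\[
\Theta=\{\theta\in\cB_\tau:\ \|U(\theta)\|\le b\tau^2/2,\ \|v_n\|\le1/2,\ \|u_n\|\le1/2\text{ for all }n\}.
\]

We use the sign rounding of \cite{NRT}. Write $W_n=\sum_iv_{ni}u_{ni}^T$ by a spectral decomposition of \eqref{eq:Xi}, so that the stacked vectors there are orthogonal. With independent signs $\epsilon_{ni}$, put $v_n=\sum_i\epsilon_{ni}v_{ni}$ and $u_n=\sum_i\epsilon_{ni}u_{ni}$. The left side of \eqref{eq:hull} equals $\E U(\theta)$, and $\|v_n\|^2+\|u_n\|^2\le2$ always. Sums of independent signs are subgaussian, so \eqref{eq:subg} gives $\E|\theta|^2\lesssim\tau^2$. It also gives $\E\max_n\|Y_n\|\lesssim b^2\tau^4\Lambda^2$ for the matrices in \eqref{eq:UU}.

A sum $\xi$ of signs with complex coefficients satisfies $\E|\xi|^4\le3(\E|\xi|^2)^2$. Hence, for a unit vector $w$, Cauchy--Schwarz gives
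\[
w^*(\E Y_n)w\le3\sum_q\E|(C_nu_n)[q]|^2\;\E|(H_{v_n}^*w)[q]|^2\le3\,\frac{\tau^2k}Q\,\tau^2M=3b^2\tau^4 .
\]
By (T3), $\E\|U(\theta)\|\lesssim b\tau^2$. Let $\chi^2=8+|\theta|^2/\tau^2+2\|U(\theta)\|/(b\tau^2)$. Then $\theta/\chi\in\Theta$ and $\E\chi^2\lesssim1$. Since $\E U(\theta)=\E[\chi^2U(\theta/\chi)]$ and $0\in\Theta$, this proves \eqref{eq:hull}.
\end{proof}

\subsection{Restricted isometry}
\begin{lem}\label{lem:rip}
With probability at least $1-\mathrm e^{-p}$,
\begin{equation}\label{eq:rip}
|\ip{\cA(E)}{\cA(\tilde E)}-\ip E{\tilde E}|\le\tfrac14\qquad\text{for all }E,\tilde E\in\cE .
\end{equation}
\end{lem}
\begin{proof}
Let $\eta\in(0,1)$ be a small absolute constant, to be chosen at the end. By \eqref{eq:omega} we can take $c_0$ so large that $\omega\le\eta^3$. The implied constants below do not depend on $\eta$.

\emph{Step 1: tangent directions and flat tuples.} Let
\[
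\cT_1=\Big\{(h_nz_n^T)_n:\sum_n\|z_n\|^2\le1\Big\},\qquad \cT_2=\Big\{(z_n'x_n^T)_n:\sum_n\|z_n'\|^2\le1\Big\}.
\]
Take $R=2\lceil p\rceil\le L$. After padding with zero blocks, $V(\cT_1)$ and $V(\cT_2)$ are linear families of level $\tau_0$. Consider these two sets together with the sets $V(\cF(a,\tau_0))$, where $a$ runs over a $\frac12$-net of the unit ball of $\mathbb R^N$ with at most $5^N$ points.

All their elements have norm at most $b\tau_0$. For the first two sets this follows from $\|H_vX_u\|\le\|\hat v\|_\infty\|C_nu\|_\infty$. By Lemmas \ref{lem:lin}--\ref{lem:clone}, each set has $\Phi\lesssim1$ and each pair has $\Psi\lesssim\omega$. Apply Lemma \ref{lem:dec}(a) and (c) with $\alpha=8p$, followed by Markov's inequality. There are at most $\mathrm e^{4p}$ pairs. By \eqref{eq:iso}, with probability at least $1-\mathrm e^{-4p}$,
\begin{equation}\label{eq:step1}
|\ip{\cA(Z)}{\cA(\tilde Z)}-\ip Z{\tilde Z}|\lesssim\omega\qquad
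\text{for all }Z,\tilde Z\in\cT_1\cup\cT_2\cup\bigcup_{\|a\|\le1}\cF(a,\tau_0).
\end{equation}
Passing from the net to the ball costs a factor $2$ in each argument, because the supremum over the $W_n$ is a seminorm in $a$.

\emph{Step 2: less flat tuples.} For $j\ge1$ let $\eta_j=2^{1-j}\eta$ and $\tau_j=\min\{1,\tau_0/\eta_j\}$. Let $J$ be the first index with $\eta_J\le\tau_0$. Then $\sum_{j=1}^J\tau_j\le3$. Also $J\le2+\log_2\sqrt M\le\mathrm e^p$, because $\tau_0\ge M^{-1/2}$.

Fix $1\le j\le J$, a set $I\subset\{1,\dots,N\}$, and a vector $a$ in the unit ball of $\mathbb R^I$. The function $r\mapsto\sup_{Z\in\cF(a,\tau_j)}\|V(Z)r\|$ is a seminorm with Lipschitz constant at most $b\tau_j^2$. Bound its mean by (T1) and Lemmas \ref{lem:quad} and \ref{lem:clone}, with $R=2\lceil|I|+\Lambda^4\rceil$. Bound its deviation by (T1) with $\alpha=8p$. This gives
\begin{equation}\label{eq:step2}
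\sup_{Z\in\cF(a,\tau_j)}\|\cA(Z)\|\lesssim1+b\tau_j\sqrt{|I|+\Lambda^4}+b\tau_j^2\sqrt p
\end{equation}
with probability at least $1-\mathrm e^{-8p}$. Take a union bound over $j$, $I$ and $\frac12$-nets for $a$, which is at most $6^NJ$ events. Then \eqref{eq:step2} holds for all $j$, $I$ and $a$ with probability at least $1-\mathrm e^{-4p}$.

\emph{Step 3: general errors.} Assume \eqref{eq:step1} and \eqref{eq:step2}. Decompose $E\in\cE$ by Lemma \ref{lem:TS}, and partition the users into
\[
I_0=\{n:\delta_n>\eta\},\qquad I_j=\{n:\eta_j/2<\delta_n\le\eta_j\}\quad(1\le j<J),\qquad I_J=\{n:\delta_n\le\eta_J\}.
\]
Lemma \ref{lem:TS}(b) gives
\[
S_n\in(4D_n/\eta)\,\cK_n^{\tau_0}\quad(n\in I_0),\qquad S_n\in8D_n\eta_j\,\cK_n^{\tau_j}\quad(n\in I_j,\ 1\le j\le J).
\]
Here we use $\delta=1$ on $I_0$ and $\delta=\eta_j$ on $I_j$ for $1\le j<J$. On $I_J$ we use the nuclear norm bound and $\tau_J=1$.

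Write $E=E'+E''$, where $E_n''=S_n$ for $n\notin I_0$ and $E_n''=0$ for $n\in I_0$. Then $\|E'\|_F\le1$ and $\|E''\|_F\le\eta$. Moreover, $E'\in\cT_1+\cT_2+(4/\eta)\cF(a,\tau_0)$ with $a=(D_n)_n$. Decompose $\tilde E$ in the same way. By \eqref{eq:step1},
\begin{equation}\label{eq:mainpart}
|\ip{\cA(E')}{\cA(\tilde E')}-\ip{E'}{\tilde E'}|\lesssim\omega/\eta^2\le\eta .
\end{equation}
In particular, $\|\cA(E')\|\lesssim1$.

Let $w_j^2=\sum_{n\in I_j}D_n^2$, so that $\sum_jw_j^2\le1$. By \eqref{eq:step2} and $\eta_j\tau_j\le\tau_0$,
\[
\|\cA(E'')\|\lesssim\sum_{j=1}^Jw_j\Big(\eta_j+b\tau_0\sqrt{|I_j|+\Lambda^4}+b\tau_0\tau_j\sqrt p\Big).
\]
At most $\min\{N,J\}$ groups are nonempty, and $J\lesssim\Lambda$. Cauchy--Schwarz therefore gives
\[
\sum_jw_j\sqrt{|I_j|+\Lambda^4}\le\sqrt{N+\min\{N,J\}\Lambda^4}\lesssim\sqrt p .
\]
Thus $\|\cA(E'')\|\lesssim\eta+\omega\lesssim\eta$, and likewise for $\tilde E''$. Together with \eqref{eq:mainpart}, this bounds the left side of \eqref{eq:rip} by $c\eta$. Choose $\eta$ so that $c\eta\le1/4$.
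\end{proof}

\subsection{Noise robustness}
Let $\zeta(e)=\sup_{E\in\cE}|\ip e{\cA(E)}|$.

\begin{lem}\label{lem:noise}
On the event \eqref{eq:rip}, every $e$ satisfies
\begin{equation}\label{eq:zeta}
\zeta(e)\le\min\Big\{\sqrt{5/4}\,\|e\|,\ (1+\sqrt2)\Big(\sum_n\|\cA_n^*(e)\|^2\Big)^{1/2}\Big\}.
\end{equation}
For the Gaussian noise of Theorem \ref{thm:main}, outside a further event of probability at most $L^{-10}$,
\[
\zeta(e)\lesssim\sigma d_0\sqrt{(N(K+M)+\Lambda)/L}.
\]
\end{lem}
\begin{proof}
The first bound in \eqref{eq:zeta} follows from $\|\cA(E)\|^2\le5/4$. The second follows from $\|E_n\|_*\le(1+\sqrt2)D_n$, which is a consequence of Lemma \ref{lem:TS}.

For Gaussian noise, we first bound the norm of $\cA_n$ as an $L\times MK$ matrix. This matrix is linear in $r_n$. If $r_n$ is replaced by a Gaussian vector, the resulting matrix $G$ has $\E G^*G=I$ by \eqref{eq:iso}. Its columns are the $M$ shifts of the columns of $\operatorname{diag}(g)C_n$, so $\|\E GG^*\|\le b^2$ and $\beta(G)\le b$. In particular, $\|\cA_n\|$ is $b$-Lipschitz in $r_n$. By \eqref{eq:main}, $b^2\le M/\Lambda^4$.

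Let $\hat c_{\ell,n}=\sum_qr_n[q]\mathrm e^{-2\pi\iota\ell q/L}c_{q,n}$. Its norm is $1$-Lipschitz in $r_n$ and has mean at most $\sqrt K$. By (T1), (T2) and a union bound, with probability at least $1-\frac12L^{-10}$, for all $n$ and $\ell$,
\begin{equation}\label{eq:An}
\|\cA_n\|^2\lesssim\min\{\Lambda+M/\Lambda^3,\ 1+M/\Lambda\},\qquad\|\hat c_{\ell,n}\|^2\lesssim K+\Lambda .
\end{equation}

Fix signs satisfying \eqref{eq:rip} and \eqref{eq:An}. Let $G_n=\cA_n^*(g)$ and $m=K+M$. Then $\beta(G_n)=\|\cA_n\|$ and $\E G_n^*G_n=MI$. For a unit vector $v$, with $\mathbf e_i$ the standard basis vectors,
\[
\E\|G_n^*v\|^2=\sum_{i=1}^K\|\cA_n(v\mathbf e_i^T)\|^2\le\min\Big\{K\|\cA_n\|^2,\ \max_\ell\|\hat c_{\ell,n}\|^2\Big\}\lesssim m .
\]
In the last step we use the first entry of the minimum if $m\le\Lambda$, and the second otherwise.

We also have $\|\cA_n\|^2\log^3m\lesssim m$. If $m\le\Lambda^2$, this follows from the bound $1+M/\Lambda$ in \eqref{eq:An} and $\log^3m\lesssim\sqrt m\le\Lambda$. If $m>\Lambda^2$, it follows from the other bound, since $\Lambda\le\sqrt m$ and $\log m\lesssim\Lambda$.

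Now (T2) and (T1) give $\E\|G_n\|^2\lesssim m$. By \eqref{eq:zeta}, the seminorm $\zeta$ is $\sqrt{5/4}$-Lipschitz and $\E\zeta(g)\lesssim\sqrt{Nm}$. Write $e=\sigma d_0(g+\iota g')/\sqrt{2L}$, and apply (T1) to $\zeta(g)$ and $\zeta(g')$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm1}
\begin{proof}
Work on the event \eqref{eq:rip}. Let $\varrho_t^2$ be the value of $\sum_nD_n^2$ when $d_n=d_{n0}$ and $(\lambda_n,W_n)$ are the pairs defining $Z^t$. For $t=0$ take $\lambda_n=0$, so that $\varrho_0=d_0$. By homogeneity, $Z^t-Z_0\in\varrho_t\cE$. In particular, $\|Z^t-Z_0\|_F\le\varrho_t$.

The pair computed from $Y_n$ minimizes
\begin{equation}\label{eq:obj}
\lambda^2-2\lambda\re\ip{Y_n}W\qquad\text{over }\lambda\ge0,\ W\in\cK_n .
\end{equation}
Compare it with the feasible pair $(d_{n0},W_{n0})$, rearrange, and sum over $n$. This gives
\[
\varrho_{t+1}^2\le2\re\ip{Y-Z_0}{Z^{t+1}-Z_0}.
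\]
Since $Y-Z_0=(I-\cA^*\cA)(Z^t-Z_0)+\cA^*(e)$, Lemma \ref{lem:rip} yields
\begin{equation}\label{eq:rec}
\varrho_{t+1}^2\le\big(\tfrac12\varrho_t+2\zeta(e)\big)\varrho_{t+1}.
\end{equation}
By induction, $\varrho_t\le2^{-t}d_0+4\zeta(e)$. Lemma \ref{lem:noise} now gives \eqref{eq:err} and \eqref{eq:gauss}.
\end{proof}

If each problem \eqref{eq:obj} is solved only to within $\epsilon^2/N$ by a feasible pair, the right side of \eqref{eq:rec} increases by $\epsilon^2$. The bounds \eqref{eq:err} and \eqref{eq:gauss} then increase by at most $2\epsilon$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:thm2}
\begin{proof}
Let $\mathcal U$ be a linear space of tuples in which the admissible ground truths have nonempty interior. Let $s(r)=\min\{\|\cA(Z)\|:Z\in\mathcal U,\ \|Z\|_F=1\}$. We claim that
\begin{equation}\label{eq:claim}
\mathbb P\big(s(r)\ge1/\Gamma\big)\ge1/2 .
\end{equation}
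Call $Z\in\mathcal U$ \emph{good for $r$} if the decoder obeys the stated bound at $Z$ for all $e$. If $Z$ and $Z'$ are both good for $r$, the observation $y=\cA(Z+Z')/2$ shows that $\|Z-Z'\|_F\le\Gamma\|\cA(Z-Z')\|$.

Suppose that $s(r)<1/\Gamma$. Then the differences of good points avoid a nonempty open cone, so the good points are nowhere dense in $\mathcal U$. There are only finitely many sign patterns. Hence some admissible $Z\in\mathcal U$ is good for no $r$ with $s(r)<1/\Gamma$. The hypothesis applied to this $Z$ proves \eqref{eq:claim}.

\emph{The term $N\nu^2M$.} Let $x$ be the unit vector whose first $j=\lceil K/\nu^2\rceil$ entries equal $j^{-1/2}$ and whose other entries vanish. Then $Q\|C_nx\|_\infty^2=K/j\le\nu^2$. Take $\mathcal U=\{(v_nx^T)_n:v_n\in\C^M\}$. Its elements are admissible when every $v_n$ is close to a unit impulse.

The space $\mathcal U$ has dimension $NM$. Its image under $\cA$ is supported on a fixed set of at most $jQ/K+M-1\le2Q/\nu^2+M-1$ samples. By \eqref{eq:claim}, $\cA$ is injective on $\mathcal U$ for some $r$. Hence $2Q/\nu^2\ge(N-1)M\ge NM/2$.

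\emph{The term $N\mu^2K$.} Let $m=\lfloor\mu^2\rfloor\ge\mu^2/2$. Let $h$ have its first $m$ taps equal to $m^{-1/2}$ and the others zero, so that $\|\hat h\|_\infty^2=m$. Take $\mathcal U=\{(hu_n^T)_n:u_n\in\C^K\}$. Its elements are admissible when every $u_n$ is close to the all-ones vector.

Let $H$ be the $L\times Q$ matrix whose column $q$ is $h$ shifted by $q$. Put $J=\lfloor NK/2\rfloor\ge NK/3$ and $w=\lceil Q/J\rceil$. Form $H'$ by replacing column $q$ of $H$ with column $w\lfloor q/w\rfloor$. Then $H'$ has rank at most $J$. Each column of $H-H'$ has squared norm at most $2(w-1)/m\le6Q/(NKm)$. Therefore the map
\[
(u_n)_n\mapsto\sum_n(H-H')(r_n\odot C_nu_n)
\]
has expected squared Frobenius norm at most $6Q/m$. It agrees with $(u_n)_n\mapsto\cA((hu_n^T)_n)$ on the kernel of $(u_n)_n\mapsto\sum_nH'(r_n\odot C_nu_n)$. This kernel has dimension at least $NK/2$, so
\[
\E\,s(r)^2\le\frac{12\,Q}{NKm}.
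\]
On the other hand, \eqref{eq:claim} gives $\E\,s(r)^2\ge1/(2\Gamma^2)$. Thus $Q\ge NKm/(24\Gamma^2)\ge N\mu^2K/(48\Gamma^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ARR} A. Ahmed, B. Recht, and J. Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{LS1} S. Ling and T. Strohmer, ``Blind deconvolution meets blind demixing: Algorithms and performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{JKS} P. Jung, F. Krahmer, and D. St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{LS2} S. Ling and T. Strohmer, ``Regularized gradient descent: A nonconvex recipe for fast joint blind deconvolution and demixing,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{DS} J. Dong and Y. Shi, ``Nonconvex demixing from bilinear measurements,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
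\bibitem{PE} S. Pinilla and K. Egiazarian, ``Blind deconvolution via invex optimization,'' arXiv:2612.49735.
\bibitem{BR} S. Bahmani and J. Romberg, ``Lifting for blind deconvolution in random mask imaging: Identifiability and convex relaxation,'' \emph{SIAM J. Imaging Sci.}, vol. 8, 2015.
\bibitem{LX} S. Li and Y. Xia, ``Stable recovery guarantees for blind deconvolution under random mask assumption,'' arXiv:2503.03765.
\bibitem{A} A. Ahmed, ``Blind deconvolution using modulated inputs,'' arXiv:1811.08453.
\bibitem{HA} H. Hameed and A. Ahmed, ``Blind deconvolution demixing using modulated inputs,'' arXiv:2602.13481.
\bibitem{JMD} P. Jain, R. Meka, and I. Dhillon, ``Guaranteed rank minimization via singular value projection,'' in \emph{Proc. NIPS}, 2010.
\bibitem{SW} T. Strohmer and K. Wei, ``Painless breakups: Efficient demixing of low rank matrices,'' \emph{J. Fourier Anal. Appl.}, vol. 25, 2019.
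\bibitem{LLJB} K. Lee, Y. Li, M. Junge, and Y. Bresler, ``Blind recovery of sparse signals from subsampled convolution,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{FSS} R. Foygel, N. Srebro, and R. Salakhutdinov, ``Matrix reconstruction with the local max norm,'' in \emph{Proc. NIPS}, 2012.
\bibitem{Lat} R. Lata\l a, ``Estimates of moments and tails of Gaussian chaoses,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, 2023.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{Tr} J. A. Tropp, ``The expected norm of a sum of independent random matrices: An elementary approach,'' in \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
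\bibitem{AG} M. A. Arcones and E. Gin\'e, ``On decoupling, series expansions, and tail behavior of chaos processes,'' \emph{J. Theoret. Probab.}, vol. 6, 1993.
\bibitem{NRT} A. Nemirovski, C. Roos, and T. Terlaky, ``On maximization of quadratic form over intersection of ellipsoids with common center,'' \emph{Math. Program.}, vol. 86, 1999.
\end{thebibliography}
\end{document}
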